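# Computational Power of Noisy Quantum Kernels: A Classification by Noise Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise is known to flatten the predictions of quantum kernel methods, but it has remained unclear which kinds of noise leave room for a quantum advantage. We answer this question for the standard fidelity kernel. For local noise we prove a dichotomy. If a weak single-qubit channel is non-unital and can output $|0\rangle$, as amplitude damping can, then the noisy device reproduces every efficient noiseless kernel, with no resets or intermediate measurements. For every other non-unitary channel, the kernel can be estimated classically in polynomial time at any depth and connectivity. This includes pure dephasing, under which fault-tolerant computation is possible. For global depolarizing noise of any constant rate below one, we show that ordinary kernel ridge regression keeps a superpolynomial advantage under the decisional Diffie–Hellman assumption. The advantage uses a new encoding of logarithmic depth and begins within a constant factor of the sample size below which predictions collapse. Under the subexponential form of the assumption, the worst-case classical cost of matching $M$ shots is $\exp(M^{\Theta(1/\eta)})$, where $\eta$ measures the noise per layer.

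## I. Introduction

### A. Background

A quantum kernel method uses a quantum device for one task. It runs the encoding circuit of one input, runs the inverse encoding circuit of another, and records whether all qubits return to zero [2, 3]. Everything else is classical. Without noise, this primitive gives a provable learning advantage [4].

Wang, Qi, Wang, Liu and Dong [1] asked how much of this power survives noise. They considered global depolarization of rate $\tilde p$ and an encoding of depth $L$. They showed that kernel ridge regression collapses to a constant once the sample size is much smaller than $(1-\tilde p)^{-2L}$, and left open the region on the other side of this line. They also argued that local noise, unital or not, is more destructive than global noise, so that their negative conclusion should carry over.

Two questions follow. *Is there a quantum advantage in the open region? Which local noise channels remove the advantage?* Concentration bounds cannot settle either question, since a kernel that does not concentrate may still be easy to compute.

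### B. Related work

Degradation of kernels was studied for global depolarization in [1, 5] and for local Pauli noise in [6]; see [7] for a review. The bound of [6] requires all three Pauli directions to contract, which excludes dephasing. The advantage of Liu, Arunachalam and Temme [4] uses a deep encoding that runs Shor's algorithm coherently.

Ben-Or, Gottesman and Hassidim [9] classified qubit channels for general circuits without fresh ancillas, building on the threshold theorem [8]. In their setting, both dephasing and non-unital noise permit universal computation. We borrow their idea of using relaxation to reset qubits. Kernels obey a different classification, because the circuit must be a mirror and every qubit is tested at the end.

Classical algorithms for weakly noisy circuits often average over circuits or inputs [10, 11]. For strong decoherence, percolation gives a worst-case algorithm [12]. We extend it to weak noise by analytic continuation, in the spirit of Barvinok's method [13]. A continuation in a noise parameter was recently used for random circuits in [14].

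For noiseless constant-depth circuits, output probabilities can be estimated in quasipolynomial time [15], and, by recent work, in polynomial time [16]. We need the dependence on depth and derive it using the counting technique of [17]. We claim no novelty for constant depth. Our shallow encoding uses the parallel Fourier transform of Cleve and Watrous [18], and our hardness reduction follows the pattern of Kearns and Valiant [20].

### C. Our contributions

The following table summarizes the results.

| Noise after each layer | Power with polynomially many shots |
|---|---|
| Local, unital and non-unitary (depolarizing, Pauli, dephasing) | Classical polynomial time |
| Local, never outputs the pure zero state (thermal relaxation) | Classical polynomial time |
| Local, weak, non-unital, can output the pure zero state (amplitude damping, with or without dephasing) | Equal to that of noiseless kernels |
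| Global depolarizing, any constant rate below one | Superpolynomial advantage under the decisional Diffie–Hellman assumption |

Thus the comparison of local and global noise in [1] holds for unital noise, in a strong computational sense, and fails for amplitude damping. To our knowledge, the last two rows are the first provable advantages for the fidelity kernel under layerwise decoherence of constant rate.

Section II defines the model, Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Preliminaries and Framework

### A. Quantum kernel methods

An encoding on $N$ qubits is a circuit $U(x)=U_L(x)\cdots U_1(x)$. Each layer consists of one- and two-qubit unitaries on disjoint qubits, with arbitrary connectivity. The encoding is *efficient* if a classical polynomial-time algorithm produces the circuit from $x$. Its ideal kernel is
$$K(x,x')=|\langle 0^N|U^\dagger(x')U(x)|0^N\rangle|^2 .$$

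A *shot* runs the $2L$ layers of $U^\dagger(x')U(x)$ and returns 1 if the outcome is $0^N$. A *kernel learner* is a classical randomized algorithm that accesses the device only through shots, possibly chosen adaptively.

The main example is ridge regression. Given samples $(x_i,y_i)_{i\le n}$, it estimates each kernel value from $m$ shots and predicts
$$\hat h(x)=\operatorname{clip}_{[-1,1]}\big[\hat{\mathbf k}(x)^{T}(\hat K+\lambda I)^{-1}Y\big]. \tag{1}$$
Here $\hat K$ and $\hat{\mathbf k}(x)$ contain the estimates, $Y$ contains the labels, and $\lambda>0$. The prediction is 0 if the matrix is singular.

### B. Noisy quantum kernels

Under *global noise*, the channel $\rho\mapsto(1-\tilde p)\rho+\tilde pI/D$, with $D=2^N$, follows each layer. As in [1], a shot returns 1 with probability
$$\tilde K=sK+\frac{1-s}{D},\qquad s=e^{-\eta L},\qquad \eta=-2\ln(1-\tilde p). \tag{2}$$

Under *local noise*, a fixed single-qubit channel $\mathcal N$ acts on every qubit after each of the $2L$ layers. We write $K_{\mathcal N}(x,x')$ for the probability of the outcome $0^N$. Distances between channels are measured in the diamond norm. Channels and gates are assumed to be computable to $b$ bits in time $\operatorname{poly}(b)$.

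**Definition II.1.** A single-qubit channel $\mathcal N$ is *relaxing* if it is non-unital and $\mathcal N(|\psi\rangle\langle\psi|)=|0\rangle\langle0|$ for some pure state $|\psi\rangle$.

## III. Main Results

We begin with local noise.

**Theorem III.1.** *There is an absolute constant $\gamma_0>0$ such that the following holds for every fixed non-unitary single-qubit channel $\mathcal N$.*

*(a) Suppose that $\mathcal N$ is not relaxing. For every encoding, a classical algorithm estimates $K_{\mathcal N}(x,x')$ within $\epsilon$, with probability at least $1-\delta$, in time $\operatorname{poly}(N,L,1/\epsilon,\log(1/\delta))$.*

*(b) Suppose that $\mathcal N$ is relaxing and $\gamma_0$-close to the identity. Let $U$ be an efficient encoding of $k$-bit inputs with ideal kernel $K$. There is an encoding $U^*$, constructible in time $\operatorname{poly}(k,1/\epsilon)$, whose noisy kernel satisfies*
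$$|K^*_{\mathcal N}(x,x')-K(x,x')|\le\epsilon\quad\text{for all }x,x'.$$

Part (a) holds at every noise strength. Part (b) needs weak noise, since the channel that resets every qubit is relaxing.

The threshold theorem alone does not give (b). Error correction fills ancillas with random syndromes, whereas a shot succeeds only if all qubits are zero. Moreover, each half of the circuit must be the inverse of an encoding and may depend on only one input. In our construction, relaxation erases almost everything the first half does. A record of $x$ crosses the midpoint, the second half computes the kernel, and only the answer is amplified enough to survive a final erasure.

The main case of (a) is the following lemma, which does not require a mirror circuit.

**Lemma III.2.** *Fix a unital, non-unitary single-qubit channel, and apply it to every qubit after each layer of an arbitrary circuit. The probability of any specified output string can be estimated classically within $\epsilon$, in time polynomial in the circuit size and $1/\epsilon$.*

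Dephased circuits can compute universally when only some of their outputs are read [9]. Lemma III.2 shows that this power cannot be concentrated in the probability of one full output string.

**Corollary III.3.** *In case (a), every kernel learner using $M$ shots can be simulated classically within total variation distance $\delta$, with overhead $\operatorname{poly}(N,L,M,1/\delta)$. In case (b), every noiseless kernel learner can be reproduced on the noisy device within distance $\delta$, using the same samples and the same number of shots.*

*Proof.* In case (a), estimate the success probability of each shot with accuracy and failure probability $\delta/(2M)$, and toss a coin with that bias. In case (b), take $\epsilon=\delta/M$. In both cases, couple the shots one at a time. ∎

We now turn to global noise. Let $P=2q+1$ be a $k$-bit prime with $q$ prime, and let $g$ generate the subgroup of order $q$ modulo $P$. The decisional Diffie–Hellman (DDH) assumption [21] states that, for a suitable sequence of such groups, no classical polynomial-time algorithm distinguishes $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$ with non-negligible advantage. The exponents are independent and uniform.

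For $x=(g^\alpha,g^\beta)$, put $\kappa(x)=\alpha\beta \bmod q$. In our learning task, the secret is a pair of distinct nonzero residues $\kappa_+,\kappa_-$. A sample consists of a uniform label $y=\pm1$ and a uniform input $x$ with $\kappa(x)=\kappa_y$.

**Theorem III.4.** *This task has an efficient encoding with $N=\operatorname{poly}(k)$ and $L=O(\log k)$ such that the following hold for every fixed $\tilde p\in(0,1)$, $\lambda>0$ and $\epsilon>0$.*

*(a) Under global noise, the predictor (1) with suitable $n=O(1/s)$ and $m=O(1/s)$ satisfies $\mathbb E(\hat h(x)-y)^2\le\epsilon$, for every secret and all large $k$. Here $1/s=k^{O(\eta)}$.*

*(b) Under DDH, for a uniformly random secret, no classical polynomial-time learner predicts $y$ with probability non-negligibly greater than $1/2$.*

The sample size in (a) matches the boundary found in [1]. Indeed, with exact noisy kernel values, the predictor has magnitude at most $n(s+1/D)/\lambda$, which vanishes for this task when $ns\to0$. So the advantage begins within a constant factor of the line at which predictions collapse. It requires no error correction or mitigation.

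The theorem rests on the following encoding.

**Lemma III.5.** *There is an efficient encoding with $L=O(\log k)$ and $k\le N\le\operatorname{poly}(k)$ such that*
$$K(x,x')=\mathbf 1[\kappa(x)=\kappa(x')]+O(2^{-k}).$$

Computing a discrete logarithm inside the circuit would require modular inversion, which is not known to have logarithmic depth. Our encoding avoids inversion and uses only products.

Finally, we determine how large the advantage under global noise can be.

**Theorem III.6.** *Fix $\tilde p\in(0,1)$.*

*(a) Every kernel learner using $M$ shots under global noise can be simulated classically within distance $\delta\le 1/2$, with overhead*
$$\operatorname{poly}(N,L)\,\exp\big[O((M/\delta)^{5/\eta})\big].$$

*(b) Suppose that, for some $c>0$, no classical algorithm running in time $\exp(k^c)$ has constant DDH advantage. Then the task above is learned with accuracy $0.9$ from some number $M$ of shots, while classical accuracy $0.6$ requires time $\exp(M^{c'/\eta})$. The constant $c'>0$ does not depend on $\tilde p$.*

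## IV. Conclusion

For weak local decoherence, the fidelity kernel is either classically simulable or as powerful as it is without noise, and a simple property of the channel decides which. Global depolarization lies between these cases. It restricts efficient learners to logarithmic depth, which is enough for a superpolynomial advantage under DDH.

These results are asymptotic and concern the all-zero readout. The exponent in Theorem III.1(a) grows as the noise weakens, so polynomial speedups remain possible. Theorem III.1(b) builds fault tolerance into the encoding and relies on zero temperature. Any fixed thermal excitation rate moves the channel into case (a). Both positive results use long-range gates and noiseless classical compilation. The corresponding classification for geometrically local circuits, or for readouts that tolerate many errors, remains open.

## References

[1] Y. Wang, B. Qi, X. Wang, T. Liu and D. Dong, Power characterization of noisy quantum kernels, arXiv:2401.17526.

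[2] V. Havlíček et al., Nature **567**, 209 (2019).

[3] M. Schuld and N. Killoran, Phys. Rev. Lett. **122**, 040504 (2019).

[4] Y. Liu, S. Arunachalam and K. Temme, Nat. Phys. **17**, 1013 (2021).

[5] X. Wang, Y. Du, Y. Luo and D. Tao, Quantum **5**, 531 (2021).

[6] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Nat. Commun. **15**, 5200 (2024).

[7] J. Tanner, C.-F. Kam and J. Wang, arXiv:2604.07896.

[8] D. Aharonov and M. Ben-Or, Fault-tolerant quantum computation with constant error rate, SIAM J. Comput. **38**, 1207 (2008). Section numbers refer to arXiv:quant-ph/9906129.

[9] M. Ben-Or, D. Gottesman and A. Hassidim, Quantum refrigerator, arXiv:1301.1995.

[10] A. A. Mele et al., arXiv:2403.13927.

[11] T. Schuster, C. Yin, X. Gao and N. Y. Yao, Phys. Rev. X **15**, 041018 (2025).

[12] D. Aharonov and M. Ben-Or, Polynomial simulations of decohered quantum computers, FOCS (1996).

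[13] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[14] L.-Y. Pu, C. Wang, X.-Y. Dong, Y. Wu and D. Lv, arXiv:2612.01582.

[15] S. Bravyi, D. Gosset and Y. Liu, Classical simulation of peaked shallow quantum circuits, STOC (2024).

[16] M. Coudron, M. J. Gullans, J. Nelson, J. Rajakumar and S. J. S. Tan, arXiv:2610.02146.

[17] V. Patel and G. Regts, SIAM J. Comput. **46**, 1893 (2017).

[18] R. Cleve and J. Watrous, Fast parallel circuits for the quantum Fourier transform, FOCS (2000).

[19] P. Beame, S. Cook and H. J. Hoover, SIAM J. Comput. **15**, 994 (1986).

[20] M. Kearns and L. Valiant, J. ACM **41**, 67 (1994).

[21] D. Boneh, The decision Diffie–Hellman problem, ANTS (1998).

[22] C. King and M. B. Ruskai, IEEE Trans. Inf. Theory **47**, 192 (2001).

[23] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information* (Cambridge, 2000).

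## Appendix A: Technical Lemmas

**Lemma A.1.** *In a multigraph of maximum degree $\Delta$, at most $\Delta^{2t}$ subtrees with $t$ edges contain a given vertex.*

*Proof.* Each subtree is traced by a closed walk of length $2t$ from that vertex. ∎

The next lemma is the measurement-free threshold theorem for general local noise, together with the sparseness of the output errors established in its proof [8, Secs. 7–9].

**Lemma A.2.** *There are constants $\gamma_1>0$, $\tau\ge1$ and $\nu\ge2\tau+3$ with the following property. Let $Q$ be a quantum circuit with classical input and one output bit. One can construct in polynomial time a circuit $\bar Q$ of one- and two-qubit unitaries, using fresh $|0\rangle$ ancillas. It takes repeated copies of the input bits and outputs a block of qubits indexed by the leaves of a complete $\nu$-ary tree.*

*Suppose that every qubit undergoes a channel $\gamma_1$-close to the identity, initially and after each layer. If $Q$ outputs $b$ with probability at least $0.999$, then the root is good with probability at least $0.99$. Here a leaf is good if its measured value is $b$, and an inner vertex is good if at most $\tau$ of its children are not good.*

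The constant $\nu$ is the length of a quantum code correcting $\tau$ errors, so $\nu\ge4\tau+1\ge2\tau+3$.

**Lemma A.3** ([18, 19]). *The Fourier transform modulo $2^r$ can be implemented with error $2^{-r}$ on every input state, with ancillas restored, in depth $O(\log r)$ and size $\operatorname{poly}(r)$. Iterated multiplication and division of integers have bounded-fan-in Boolean circuits of logarithmic depth, constructible in polynomial time.*

Such Boolean circuits can be evaluated reversibly in logarithmic depth. One expands them into formulas, copies the inputs with CNOT trees, and uncomputes the intermediate values.

**Lemma A.4.** *Fix $R>1$. Let $F$ be a polynomial with $|F(z)|\le1$ for complex $|z|\le R$. Then $F(1)$ can be computed within $\epsilon$ from $O(\log(1/\epsilon))$ values of $F$ on $[0,1/32]$, each known to accuracy $\epsilon^{O(1)}$.*

*Proof.* The coefficients of $F=\sum_j a_jz^j$ satisfy $|a_j|\le R^{-j}$. Choose $d=O(\log(1/\epsilon))$ with $\sum_{j>d}R^{-j}\le\epsilon/3$. Put $d'=5d+\lceil\log_2(3/\epsilon)\rceil$ and $z_i=i/(32d')$ for $0\le i\le d'$.

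For a function $G$, let $\mathcal L(G)=\sum_iw_iG(z_i)$ be the sum of the coefficients of $1,z,\dots,z^d$ in its interpolating polynomial at these nodes. In the variable $32z$, the coefficients of the $i$th Lagrange polynomial have absolute sum at most $(2d')^{d'}/[i!(d'-i)!]$. Hence
$$\sum_i|w_i|\le32^d\,\frac{(4d')^{d'}}{d'!}\le32^d\,11^{d'}.$$
The terms of $F$ of degree above $d'$ total at most $32^{-d'}$ at each node. Therefore
$$\Big|\mathcal L(F)-\sum_{j\le d}a_j\Big|\le32^d(11/32)^{d'}\le\epsilon/3 .$$
Thus $\mathcal L(F)$ is within $2\epsilon/3$ of $F(1)$. It suffices to know each $F(z_i)$ within $\epsilon/(3\cdot32^d11^{d'})=\epsilon^{O(1)}$. ∎

## Appendix B: Proofs of Lemma III.2 and Theorem III.1(a)

*Proof of Lemma III.2.* A unital channel $\mathcal N$ acts on Bloch vectors by a real matrix with singular values $1\ge s_1\ge s_2\ge s_3$. If $s_2=1$, the complete positivity conditions [22] force this matrix to be a rotation. Since $\mathcal N$ is not unitary, $s_2<1$.

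Let $\mathcal E$ be complete dephasing along a top right singular vector, and define
$$\mathcal N_z=\mathcal N\circ[(1-z)\mathcal E+z\,\mathrm{id}].$$
Let $F(z)$ be the desired output probability with $\mathcal N$ replaced by $\mathcal N_z$ everywhere. It is a polynomial in $z$, and we want $F(1)$.

In the Hilbert–Schmidt norm, the singular values of $\mathcal N_z$ are $1,\ s_1,\ |z|s_2,\ |z|s_3$. Hence all its tensor powers are contractions for $|z|\le R=\min\{2,1/s_2\}$. Unitary layers are isometries. The input state and the output projector have Hilbert–Schmidt norm 1. Thus $|F(z)|\le1$ on this disk. By Lemma A.4, it remains to estimate $F(z)$ for $z\in[0,1/32]$ to any accuracy $\epsilon'$, in time polynomial in the circuit size and $1/\epsilon'$.

For such $z$, each wire is independently *open* with probability $z$, in which case $\mathcal N$ is applied. Otherwise the qubit is measured, and a state determined by the outcome is passed on.

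Regard the gates, including identities, as the vertices of a multigraph of maximum degree 4, with the wires as edges. A cluster is a connected component of the open wires. By Lemma A.1, a given gate lies in a cluster of more than $t$ gates with probability at most $(16z)^t\le2^{-t}$. If there are $G$ gates and $t=\lceil\log_2(2G/\epsilon')\rceil$, then all clusters have at most $t$ gates, except with probability $\epsilon'/2$. We abort in the exceptional case.

Now simulate the circuit layer by layer, sampling each measurement. Conditional on the outcomes, the state is a product over clusters. This is because gates act within a cluster, and only freshly prepared qubits pass between clusters. Each cluster holds at most $2t$ qubits, so a run takes time $\operatorname{poly}(G,1/\epsilon')$. Averaging $O(\epsilon'^{-2})$ runs estimates $F(z)$, and taking medians reduces the failure probability. ∎

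*Proof of Theorem III.1(a).* Lemma III.2 covers unital channels. Suppose that $\mathcal N$ is non-unital and not relaxing. Then $b=\|\mathcal N^\dagger(|0\rangle\langle0|)\|<1$, because an eigenvector with eigenvalue 1 would be mapped to $|0\rangle$. The last noise layer gives $K_{\mathcal N}\le b^N$.

If $b^N\le\epsilon$, output 0. Otherwise $N=O(\log(1/\epsilon))$, and we simulate the density matrix directly. ∎

## Appendix C: Proof of Theorem III.1(b)

We obtain error $O(\epsilon)$ for $\epsilon\le0.05$, which suffices after rescaling. Put $\gamma=2\gamma_0$, a sufficiently small absolute constant.

### 1. Calibration

Let $R$ be the smallest rotation about an axis in the $xy$-plane that takes $|0\rangle$ to $|\psi\rangle$, up to phase. Define $\mathcal M(\rho)=\mathcal N(R\rho R^\dagger)$. This channel fixes $|0\rangle\langle0|$ and is $\gamma$-close to the identity.

The positive operator $\mathcal M^\dagger(|1\rangle\langle1|)$ has zero expectation in $|0\rangle$. Therefore
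$$\mathcal M^\dagger(|1\rangle\langle1|)=a|1\rangle\langle1|,\qquad 0.98\le a<1. \tag{C1}$$
The strict inequality holds because $a=1$ would make $\mathcal N$ unital.

Consequently, in circuits of $X$, $Z$ and CNOT gates with noise $\mathcal M$, the computational-basis statistics follow a classical Markov chain, whatever the initial state. At each noise step, a 0 stays 0 and each 1 independently survives with probability $a$.

A physical layer $R^{\otimes N}G$ followed by $\mathcal N^{\otimes N}$ acts as $G$ followed by $\mathcal M^{\otimes N}$. We use this to implement arbitrary layers in the second half of the circuit. Unused qubits in $|0\rangle$ then stay exactly in $|0\rangle$.

Also, $S=RZ$ is Hermitian, because $ZR^\dagger Z=R$. We call $S^{\otimes N}$ a *rest layer*. It is its own inverse, so in both halves of the circuit it acts as $Z$ followed by $\mathcal M$ on every qubit.

### 2. Noisy Boolean gates

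We use three Boolean functions $f$: the OR of two bits, the majority of three bits, and the majority of $\nu$ bits.

A *gadget* for $f$ first copies its inputs onto fresh qubits by CNOTs and never uses the originals again. It then computes $f$ onto a fresh qubit using CNOT and Toffoli gates. Each Toffoli is decomposed into controlled two-qubit gates, all of which fix $|00\rangle$ [23].

Because of the copying step, the output depends only on the computational-basis statistics of the inputs. A gadget therefore behaves as a classical noisy gate. On input $w$ it outputs 1 with a probability $\phi_f(w)$ satisfying
$$|\phi_f(w)-f(w)|\le c\gamma,\qquad \phi_f(0,\dots,0)=0, \tag{C2}$$
for an absolute constant $c$. Distinct gadgets use independent randomness. We take $c\gamma\le10^{-3}$ and record four consequences.

**OR trees.** Suppose that the leaves are independent and each equals 1 with probability at least $\xi/2$. A lower bound $v$ at one level gives the lower bound $(1-c\gamma)(2v-v^2)$ at the next. This map is increasing, and it is at least $1.9v$ for $v\le0.05$. Its positive iterates converge to a fixed point greater than $1-2c\gamma$.

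Since $\log_{1.9}2<1.08$, a tree with $O(\xi^{-1.08})$ leaves outputs 1 with probability at least $1-2c\gamma$. If all leaves are 0, it outputs 0 with certainty.

**Decoding.** Apply a tree of $\nu$-bit majority gadgets to the output block in Lemma A.2, and condition on that block. Since $\nu\ge2\tau+3$, a good vertex errs only if its gadget errs or two of its good children err. Its error probability at height $h$ therefore satisfies
$$e_h\le c\gamma+\binom\nu2e_{h-1}^2,\qquad e_0=0.$$
For small $\gamma$, this gives $e_h\le2c\gamma$. So $\bar Q$ followed by this tree produces a single bit with error probability at most $0.02$.

**Majority trees.** For independent inputs, the output probability of a three-bit majority gadget is the multilinear extension of $\phi_f$. It maps $[0,0.02]^3$ into $[0,0.02]$ and $[0.98,1]^3$ into $[0.98,1]$. On both cubes, each partial derivative has magnitude at most $0.04+2c\gamma$. It thus contracts the maximum norm by a factor of at least 4.

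The fixed points in the two intervals are 0 and some $t_*\ge0.98$ that depends only on $\mathcal N$. If the leaves are independent and all their probabilities lie in one of the two intervals, then the output probability at depth $h$ is within $4^{-h}$ of the corresponding fixed point.

**Flag trees.** Copy a bit onto a fresh qubit. Double the number of copies $h$ times using CNOT layers, and then apply $T'$ rest layers. We call these copies a *flag*. If the bit is 0, the flag remains all zero. If it is 1, the flag ends nonzero with probability $u_h$, where by (C1)
$$u_0=a^{T'+1},\qquad u_{h+1}=a(2u_h-u_h^2).$$
While $u_h\le0.05$, we have $1.9u_h\le u_{h+1}\le2u_h$. If $u_0<\epsilon/2$, we can therefore choose $h$ so that $u:=u_h\in[\epsilon/2,\epsilon)$. The flag then has $O(a^{-1.08T'})$ qubits.

### 3. The encoding

Let $Q$ be a circuit with input $(x\oplus x',x',\theta)$, where $\theta$ has $O(\log(1/\epsilon))$ bits. It recovers $x$ and estimates $K=K(x,x')$ from $O(\epsilon^{-2})$ runs of the ideal kernel circuit. With probability at least $0.999$, it outputs 1 if $K\le\theta-\epsilon/2$, and 0 if $K\ge\theta+\epsilon/2$. Its size is $\operatorname{poly}(k,1/\epsilon)$.

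Set
$$J=\lceil3\epsilon^{-1}\ln(1/\epsilon)\rceil,\qquad h_0=\lceil\log_4(J/\epsilon)\rceil,$$
$$\pi=t_*u\in[0.49\epsilon,\epsilon],\qquad\theta_j=(1-\pi)^j .$$
Then $\theta_0=1$, $\theta_J\le\epsilon$, and consecutive thresholds differ by at most $\epsilon$.

For each $j=1,\dots,J$, we use $3^{h_0}$ separate copies of $\bar Q$ with threshold $\theta_j$, rounded within $\epsilon/2$. Call an input qubit of one of these copies a *port* if it is meant to hold a bit $x_i\oplus x_i'$. Each port has two private registers, called *banks* and labeled 0 and 1. Each bank has one qubit per leaf of an OR tree.

We specify $U^*$ by listing the layers of $U^*(x')^\dagger$ in time order.

1. **Write.** For each port of index $i$, apply $XS$ to every qubit of bank $x_i'$. Apply $S$ to all other qubits.
2. **Rest.** Apply $T$ rest layers.
3. **Read.** For each port of index $i$, copy bank $1-x_i'$ onto fresh qubits. Apply an OR tree to the copies and copy its output onto the port. In the last layer, write $x'$ and the thresholds onto the other inputs using $X$ gates.
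4. **Compute.** Run and decode all copies of $\bar Q$. For each $j$, combine the resulting bits by a majority tree of depth $h_0$.
5. **Flag.** Feed the $j$th result into its own flag tree, for each $j$.
6. **Erase.** Apply the $T'$ final rest layers.

Within each stage, all copies have equal depth and run in parallel. The circuit $U^*(x)$ consists of the inverse layers in reverse order. We use only the fact that it ends with $T$ rest layers and a write layer, which flips bank $x_i$ of each port.

### 4. Choice of parameters

Let $A=\operatorname{poly}(k,1/\epsilon)$ bound the number of qubits in stage 4. It does not depend on $T$ or $T'$. Put $\xi=a^T$ and use the OR trees for this value of $\xi$. The number of qubits outside the flags is
$$N_1=O(A\xi^{-1.08}).$$
Let $T'$ be the least integer with $N_1a^{T'}\le\epsilon/2$. The total number of qubits is then
$$N_*=O\big(J(N_1/\epsilon)^{1.08}\big)=O\big(J(A/\epsilon)^{1.08}\xi^{-1.17}\big).$$
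Since $1.17<2$, we can choose an inverse-polynomial $\xi\le0.1$ such that
$$N_*\xi^2\le\epsilon^2. \tag{C3}$$
Both $T$ and $T'$ are logarithmic for fixed $\mathcal N$. The numbers $t_*$ and $u$ are computable to the required precision from their recursions. Hence $U^*$ is constructible in time $\operatorname{poly}(k,1/\epsilon)$.

### 5. The noisy kernel

Consider the state just before stage 3. Every qubit outside the banks flipped by either write layer has rested for at least $2T$ layers. By (C1) and (C3), these qubits are all zero except with probability $\epsilon^2$. By the gentle measurement lemma, replacing them by exact zeros, while keeping the marginal state of the other qubits, changes the state by at most $3\epsilon$ in trace norm. We make this replacement.

The bank that a port reads is never flipped by the second write layer. It is flipped by the first exactly when $x_i\ne x_i'$. If $x_i=x_i'$, it is therefore all zero.

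The banks affect later stages only through their computational-basis statistics. By (C1), we may condition on their values at the start of the last $T$ rest layers of the first half. Under this conditioning, their bits are independent. If $x_i\ne x_i'$, each copied bit equals 1 with probability at least
$$(1-\xi)a^3\xi\ge\xi/2 .$$
Indeed, it suffices that the bit is 0 after the first rest period, is flipped, and survives the next $T+3$ noise steps.

The OR trees thus give each port the value $x_i\oplus x_i'$, up to independent errors of probability $O(\gamma)$. These errors count as initial noise in Lemma A.2, which applies for small $\gamma$.

Let $t_j$ be the conditional probability that the $j$th majority tree outputs 1. The $J$ outputs are conditionally independent, because they use disjoint qubits. Among $j\in\{1,\dots,J\}$, let $j_-$ count the thresholds with $\theta_j\ge K+\epsilon$, and let $j_+$ count those with $\theta_j>K-\epsilon$. Then
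$$|t_j-t_*|\le\epsilon/J\quad(j\le j_-),\qquad t_j\le\epsilon/J\quad(j>j_+).$$

All flags end at zero with probability $\prod_j(1-t_ju)$. Since $1-u\ge(1-\pi)^2$, this product lies, up to an additive error $\epsilon$, between
$$\theta_{j_-}(1-\pi)^{2(j_+-j_-)}=\frac{\theta_{j_+}^2}{\theta_{j_-}}\ge2\theta_{j_+}-\theta_{j_-}$$
and $\theta_{j_-}$.

The spacing of the thresholds and $\theta_J\le\epsilon$ give $\theta_{j_-}\le K+2\epsilon$. By definition, $\theta_{j_+}>K-\epsilon$. The product is therefore within $5\epsilon$ of $K$. This bound is uniform in the conditioning.

Finally, stage 6 leaves all qubits outside the flags at zero, except with probability $N_1a^{T'}\le\epsilon/2$. Altogether, $|K^*_{\mathcal N}(x,x')-K(x,x')|\le9\epsilon$. ∎

## Appendix D: Proofs of Lemma III.5 and Theorem III.4

*Proof of Lemma III.5.* Let $\omega=e^{2\pi i/q}$ and define the orthonormal states
$$|\chi_j\rangle=q^{-1/2}\sum_{t=0}^{q-1}\omega^{-jt}|g^t\bmod P\rangle .$$
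Then $|1\rangle=q^{-1/2}\sum_j|\chi_j\rangle$. Multiplication by $g^\alpha$ has eigenvalue $\omega^{j\alpha}$ on $|\chi_j\rangle$.

On input $x=(u,v)=(g^\alpha,g^\beta)$, the encoding prepares $|1\rangle$ and performs three operations.

1. Run coherent phase estimation for multiplication by $u$, and then by $v$, using two registers of $r=3k$ qubits.
2. For register values $c$ and $c'$, round $qc/2^r$ and $qc'/2^r$ to the nearest integers. XOR their product modulo $q$ into an output register.
3. Undo both phase estimations.

First assume exact Fourier transforms. On $|\chi_j\rangle$, the rounded values are $j\alpha$ and $j\beta$ modulo $q$, except with probability $O(q/2^r)=O(4^{-k})$ [23]. The final state is thus within $O(2^{-k})$ of $|\chi_j\rangle|j^2\alpha\beta\bmod q\rangle|0\cdots0\rangle$.

All three operations preserve the state $|\chi_j\rangle$ of the first register, so the errors for different $j$ are orthogonal. The encoded state is therefore within $O(2^{-k})$ of
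$$q^{-1/2}\sum_j|\chi_j\rangle\,|j^2\kappa(x)\bmod q\rangle\,|0\cdots0\rangle .$$
These vectors coincide for equal values of $\kappa$. For unequal values, their overlap is $1/q$, since only $j=0$ contributes. Using the approximate Fourier transforms of Lemma A.3 adds an error $O(2^{-k})$.

It remains to bound the depth. The compiler computes the numbers $u^{\pm2^i}\bmod P$ and $v^{\pm2^i}\bmod P$ classically. Phase estimation needs the permutation
$$|b\rangle|z\rangle\mapsto|b\rangle|u^bz\bmod P\rangle,$$
with values $z\ge P$ left unchanged. This is an iterated product followed by a division, and so is its inverse. Compute the new value in a fresh register, erase the old value using the inverse, and swap the registers. By Lemma A.3, this takes depth $O(\log k)$. The same lemma covers the rounding, the product modulo $q$ and the Fourier transforms. ∎

*Proof of Theorem III.4(a).* Define $K^0_{ij}=s\mathbf 1[y_i=y_j]$. For a test sample $(x,y)$, define $\mathbf k^0_i=s\mathbf 1[y_i=y]$. By (2) and Lemma III.5, the true noisy kernel values differ from these by at most $\zeta=O(2^{-k})$.

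Let $n_y$ be the number of training labels equal to $y$, and put $\boldsymbol\alpha^0=(K^0+\lambda I)^{-1}Y$. Then
$$h^0:=(\mathbf k^0)^T\boldsymbol\alpha^0=y\,\frac{sn_y}{sn_y+\lambda}.$$
Take $n=\lceil C/s\rceil$. We have $n_y\ge n/3$ except with probability $e^{-n/18}$. Thus $\mathbb E(h^0-y)^2\le\epsilon/4$ for a sufficiently large constant $C$.

Put $E_1=\|\hat K-K^0\|_F$ and $E_2=\sqrt n\,\|\hat{\mathbf k}-\mathbf k^0\|$. The variance of a Bernoulli variable is at most its mean, so
$$\mathbb EE_1^2,\ \mathbb EE_2^2\le n^2\Big(\frac{s+\zeta}{m}+\zeta^2\Big)=O\Big(\frac nm\Big)+o(1).$$
Here we used $sn\le C+1$ and $n=\operatorname{poly}(k)$.

We have $\|\boldsymbol\alpha^0\|\le\sqrt n/\lambda$ and $\|\mathbf k^0\|\le s\sqrt n$. When $E_1\le\lambda/2$, the resolvent identity gives
$$|\hat h-h^0|\le\frac{E_2}{\lambda}+\frac{2(sn+E_2)E_1}{\lambda^2}.$$
Clipping can only reduce this difference, and $|\hat h-h^0|\le2$ always holds. Taking $m=C'n$ with $C'$ a sufficiently large constant, Markov's inequality gives $\mathbb E(\hat h-h^0)^2\le\epsilon/4$ for large $k$. Hence $\mathbb E(\hat h-y)^2\le\epsilon$. ∎

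*Proof of Theorem III.4(b).* Given a DDH instance $(u,v,w)$, choose a uniform sign $\sigma$. Set $w_\sigma=w$, and let $w_{-\sigma}$ be a uniformly random group element. We ignore the events, of total probability $O(1/q)$, that one of these elements is the identity or that $w_+=w_-$.

Generate training samples $((g^\alpha,w_y^{1/\alpha}),y)$, with uniform $y$ and uniform nonzero $\alpha$, where the inverse is taken modulo $q$. These have the correct distribution for the secret $\kappa_y=\log_gw_y$. Run the learner on the test input $(u,v)$, and accept if it predicts $\sigma$.

For a Diffie–Hellman triple, $((u,v),\sigma)$ is a fresh sample of the task, so we accept with probability equal to the learner's accuracy. For a random triple, $\sigma$ is independent of everything the learner sees, so we accept with probability $1/2$. The learner's advantage is thus a DDH advantage, up to $O(1/q)$. ∎

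## Appendix E: Proof of Theorem III.6

**Lemma E.1.** *For $\epsilon\le1/2$, the ideal kernel of a depth-$L$ encoding can be computed within $\epsilon$ in time $\operatorname{poly}(N)\,(1/\epsilon)^{O(64^L)}$.*

*Proof.* Let $Z_1,\dots,Z_N$ be the output bits of $U^\dagger(x')U(x)$, and put $W=\sum_iZ_i$. We want $\Pr[W=0]$.

Each light cone contains at most $\ell=4^L$ qubits. Join two outputs if their backward light cones meet. This graph has maximum degree less than $\Delta=\ell^2$, and sets of outputs with no edge between them are independent. Color the graph properly with $\Delta$ colors, so that the bits of each color are mutually independent.

Compute $\mu=\mathbb EW$ from the light cones. Some color class has mean at least $\mu/\Delta$, so $\Pr[W=0]\le e^{-\mu/\Delta}$. If $\mu>\Delta\ln(1/\epsilon)$, output 0. Otherwise, Hölder's inequality over the color classes gives
$$\mathbb Ee^{W/\Delta}\le e^{(e-1)\mu/\Delta}\le\epsilon^{-2}.$$
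Hence $\Pr[W=w]\le\epsilon^{-2}\vartheta^w$, where $\vartheta=e^{-1/\Delta}$.

Let $d=\lceil4\Delta\ln(1/\epsilon)\rceil$, and expand
$$\Big(\frac{\vartheta-t}{1-t}\Big)^d=\Big(1-\frac{1-\vartheta}{1-t}\Big)^d=\sum_{w\ge0}b_wt^w .$$
The binomial theorem shows that $b_w=\mathbf 1[w=0]-r(w)$, where
$$r(w)=\sum_{j=1}^d(-1)^{j-1}\binom dj(1-\vartheta)^j\binom{w+j-1}{j-1}$$
is a polynomial of degree less than $d$.

On the circle $|t|=\sqrt\vartheta$, we have $|(\vartheta-t)/(1-t)|=\sqrt\vartheta$. Parseval's identity gives $\sum_wb_w^2\vartheta^w=\vartheta^d$. Therefore
$$|\Pr[W=0]-\mathbb Er(W)|\le(\mathbb Eb_W^2)^{1/2}\le\epsilon^{-1}\vartheta^{d/2}\le\epsilon .$$

To compute $\mathbb Er(W)$, it suffices to know the Taylor coefficients of $\log\mathbb E(1+t)^W$ up to order $d$, since these determine the first $d$ moments of $W$. For a set $B$ of outputs, define the formal power series
$$c_B(t)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\log\mathbb E\prod_{i\in B'}(1+tZ_i).$$
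Möbius inversion gives $\log\mathbb E(1+t)^W=\sum_Bc_B(t)$.

By independence, $c_B=0$ when $B$ is disconnected. Also, $c_B=O(t^{|B|})$. To see this, give each output its own variable $t_i$; then $c_B$ collects the monomials that involve every variable of $B$.

So only connected sets of size at most $d$ contribute. By Lemma A.1, there are at most $Nd\Delta^{2d}$ of them. Each is handled in time $2^{O(\ell d)}$ by simulating its light cone. Arithmetic with $\operatorname{poly}(d,\log N)$ bits suffices. Since $\ell d=O(64^L\log(1/\epsilon))$, the claim follows. ∎

*Proof of Theorem III.6.* For (a), it suffices to approximate the success probability of each shot within $\delta/M$. If $s\le\delta/M$, the constant $1/D$ does so, by (2). Otherwise $L\le\eta^{-1}\ln(M/\delta)$, and
$$64^L\le(M/\delta)^{(\ln64)/\eta}.$$
Apply Lemma E.1 with $\epsilon=\delta/M$. Since $\ln64<5$, the stated bound follows.

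For (b), apply Theorem III.4(a) with $\epsilon=0.1$. A wrong sign costs squared error at least 1, so the accuracy is at least $0.9$. Training and one prediction use
$$M=O(n^2m)=O(e^{3\eta L})\le k^{C_0\eta}$$
shots for large $k$, where $C_0$ is an absolute constant. By the reduction in Appendix D, classical accuracy $0.6$ requires time at least $\exp(k^c)/\operatorname{poly}(k)$. For large $k$, this exceeds $\exp(M^{c'/\eta})$ with $c'=c/(2C_0)$. ∎
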